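# The Narrowest Class Sets the Adversarial Price of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Zhu, Fioretto and Van Hentenryck showed that accuracy parity and adversarial robustness pull a threshold classifier in opposite directions on a mixture of two Gaussians. This paper determines how large that conflict can be when the classifier is unrestricted.

For any number of Gaussian classes with arbitrary covariances, it gives a formula for the largest Euclidean perturbation that a fair classifier can withstand, accurate up to a window independent of the dimension and of the means. Below the window, some exactly fair classifier is robust on every class. Above it, every fair classifier can be fooled on almost all of some class. For any norm, the paper shows that parity divides the robust radius by at most $(\sigma_{(1)}+\sigma_{(2)})/(2\sigma_{\min})$, at twice the robust error. Here $\sigma_{(1)},\sigma_{(2)}$ are the two largest class spreads and $\sigma_{\min}$ is the smallest. This factor is sharp, and the bound also holds for location-scale families with any noise density.

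## 1. Introduction

A classifier may be required both to make equally many errors on all classes and to resist input perturbations. Tran et al. [1] studied these requirements on the classes $\mathcal N(\mu_-,1)$ and $\mathcal N(\mu_+,K^2)$. In a range of parameters, they proved that the fair threshold has at least the robust error of the natural threshold and of the robust one. Their analysis orders three particular models. It leaves open whether another fair model could close the gap, and how large the gap can be on other data.

This paper answers both questions for Gaussian classes by comparing the most robust fair classifier with the most robust classifier overall. In particular, (1) it locates the critical Euclidean radius of fair classification for every Gaussian mixture, with a lower bound on the robust error of all classifiers and a matching construction, (2) it follows this radius as the fairness constraint is relaxed, and (3) it finds the exact worst-case price of parity in every norm. In the model of [1], this price is $(K+1)/2$. Finally, (4) it shows that one uninformative feature removes the price.

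The common cause is simple. Parity forces the narrowest class to carry the error rate of the hardest class, and errors placed on a narrow class are close to most of its points.

## 2. Related work

**Fairness.** Parity can be reached by adding errors to the better-served groups, a practice known as levelling down [2]. Randomized post-processing [3] is one way to do it. The construction below levels down deterministically, so the location of the added errors matters.

**Robustness.** Isoperimetric lower bounds on robust error appear in [4, 5]. Optimal transport characterizes the unconstrained optimum for two classes [6, 7]. Explicit solutions are known for two Gaussians with a common covariance [6], for univariate Gaussians [7], and for imbalanced two- and three-class isotropic models [8].

The closest technical antecedent is due to Barni and Tondi [9]. For i.i.d. finite-alphabet sources and tests based on empirical distributions, they identify the critical distortion as a transport distance and the error exponent as a minimum of relative entropy over a transport ball. Yu [10] obtains asymptotic exponents for two-measure isoperimetry in product spaces. Proposition A.1 is a non-asymptotic Gaussian counterpart of these results. Its proof borrows the proximal problem of [11] and the infimum-convolution idea of [12].

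**Robustness and fairness.** Xu et al. [13] used Gaussians with unequal variances to show that robust linear classifiers increase the disparity between classes. Hu et al. [14] treat linear classifiers under class imbalance, and [1] studies the reverse effect. To the author's knowledge, no earlier work determines the robust radius attainable under parity over all classifiers.

## 3. Problem Settings

There are $C\ge2$ classes, with priors $\pi_i$ and distributions $P_i$ on $\mathbb R^d$. Unless stated otherwise, $P_i=\mathcal N(\mu_i,\Sigma_i)$. All Gaussians in this paper have positive definite covariance. As in the analysis of [1], the protected groups are the classes. A classifier is any Borel map $f:\mathbb R^d\to[C]$, and all errors are population errors.

## 4. Preliminaries

### 4.1. Fairness

The natural error on class $i$ is $e_i(f)=P_i(f\ne i)$. A classifier is *$\alpha$-fair* if
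$$\Big|e_i(f)-\sum_k\pi_ke_k(f)\Big|\le\alpha\quad\text{for all }i,$$
and *fair* if this holds with $\alpha=0$.

### 4.2. Robustness

Fix a norm with closed unit ball $B$ and dual norm $\|\cdot\|_*$, and write $U^\epsilon=U+\epsilon B$. Measures are completed, so enlargements of Borel sets are measurable. The robust error on class $i$ is
$$r_i(f,\epsilon)=P_i\big(\{f\ne i\}^\epsilon\big).$$
The complement $T_i$ of $\{f\neq i\}^\epsilon$ is the *core* of class $i$ at radius $\epsilon$. Note that $f=i$ on $T_i^\epsilon$, so points of different cores are more than $2\epsilon$ apart. Before being enlarged, a core is replaced by a $\sigma$-compact subset of the same measure.

The *robust radius* $R(\delta)$ is the supremum of the $\epsilon\ge0$ for which some $f$ has $\max_ir_i(f,\epsilon)\le\delta$, with $\sup\emptyset=0$. Restricting to fair $f$ defines $R_{\rm fair}(\delta)$.

The *spread* of class $i$ and its extreme values are
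$$\sigma_i=\max_{\|u\|_*=1}\sqrt{u^\top\Sigma_iu},\qquad s=\min_i\sigma_i,\qquad S=\max_i\sigma_i .$$
For the Euclidean norm, $\sigma_i^2$ is the largest eigenvalue of $\Sigma_i$. Since $\Sigma_i^{1/2}$ maps the Euclidean unit ball into $\sigma_iB$, the Gaussian isoperimetric inequality [15] gives
$$P_i(U^\epsilon)\ge\Phi\big(\Phi^{-1}(P_i(U))+\epsilon/\sigma_i\big),\tag{1}$$
where $\Phi$ is the standard normal distribution function. Equality holds for half-spaces whose normal attains the maximum defining $\sigma_i$. These are called *extremal* for class $i$.

## 5. Implications on a Small Example

Consider three classes on the line: $\mathcal N(0,100^2)$, $\mathcal N(400,100^2)$ and $\mathcal N(10^4,1)$. Thresholds at $200$ and $5000$ keep every robust error below $7\%$ at $\epsilon=50$.

The first two classes overlap, so every classifier has error at least $\Phi(-2)$ on one of them. A $0.005$-fair classifier thus has $e_3\ge\Phi(-2)-0.01>\Phi(-2.25)$. By (1), its robust error on class 3 exceeds $99\%$ already at $\epsilon=5$. Parity breaks the class that was easiest to protect.

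## 6. How Much Does Fairness Weaken Robustness?

This section uses the Euclidean norm. All proofs are in Appendix A.

### The Critical Radius of Fair Models

Let $W$ be the 2-Wasserstein distance and $\mathrm{KL}$ the relative entropy. For a Gaussian $Q$, put
$$c_i(Q)=\min\Big\{W(Q,P_i),\ s\sqrt{2\,\mathrm{KL}(Q\|P_i)}\Big\}.$$
With the infimum taken over Gaussians, define
$$\rho_{\rm f}=\min_{i\ne j}\ \inf_Q\ \max\{c_i(Q),c_j(Q)\},\qquad \rho_{\rm r}=\tfrac12\min_{i\ne j}W(P_i,P_j).\tag{2}$$

**Theorem 6.1.** *Let $\delta\in(0,\frac12)$ and $t=\sqrt{2\ln(2C/\delta)}$.*

*(i) If $0\le\epsilon<\rho_{\rm f}-(2t+2)S$, some fair classifier has $r_i(f,\epsilon)\le\delta$ for every $i$.*

*(ii) If $\epsilon>\rho_{\rm f}+(t+12)S$, every fair classifier has $r_i(f,\epsilon)\ge1-\delta$ for some $i$.*

*Without the fairness constraint, both statements hold with $\rho_{\rm r}$ in place of $\rho_{\rm f}$.*

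The window does not depend on the dimension, the means or the condition numbers. The formula is therefore exact to first order whenever $\rho_{\rm f}\gg tS$.

To read (2), think of $Q$ as a region of the input space. Class $i$ must own that region if an attacker can move the class there, which happens when $W(Q,P_i)\le\epsilon$. Under parity there is a second reason. Robustness of the narrowest class caps the common error at about $e^{-\epsilon^2/2s^2}$, so class $i$ must also own every region with $\mathrm{KL}(Q\|P_i)\le\epsilon^2/2s^2$. The critical radius is the first at which two classes need the same region.

Talagrand's inequality [16] states that $W(Q,P_i)\le\sigma_i\sqrt{2\mathrm{KL}(Q\|P_i)}$. Hence $\rho_{\rm f}=\rho_{\rm r}$ when all spreads agree. With unequal spreads, the price can still vanish, or it can be large.

**Corollary 6.2.** *For the classes $\mathcal N(0,I_d)$ and $\mathcal N(0,K^2I_d)$ with $K>1$,*
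$$\rho_{\rm r}=\tfrac{K-1}{2}\sqrt d,\qquad \rho_{\rm f}=\min\big\{\tfrac{K-1}2,\ r_K-1\big\}\sqrt d,$$
*where $r_K\in(1,K)$ solves $(r-1)^2=(r/K)^2-1-2\ln(r/K)$. The two radii coincide for $K\le\sqrt2$, while $\rho_{\rm f}\sim\sqrt{2d\ln K}$ as $K\to\infty$.*

### The Role of the Fairness Tolerance

Large radii force small natural errors, and a loose additive tolerance may then hold automatically. The next result quantifies this.

For $h\in(-\infty,\infty]$, let $c_i^h(Q)=c_i(Q)$ if $\sqrt{2\mathrm{KL}(Q\|P_i)}\le h$, and let $c_i^h(Q)=W(Q,P_i)$ otherwise. Define $\rho(h)$ by the first formula in (2), with $c_i^h$ in place of $c_i$. The function $\rho$ is non-increasing and $\rho(\infty)=\rho_{\rm f}$. For $h<0$ it equals $\rho_{\rm r}$, because the Wasserstein midpoint of two Gaussians is Gaussian.

**Theorem 6.3.** *Let $\delta,t$ be as above, $\alpha\in[0,1]$ and $h=\sqrt{2\ln(1/\alpha)}$.*

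*(i) If $0\le\epsilon<\rho(h+2t+2)-(2t+2)S$, some $\alpha$-fair classifier has $r_i(f,\epsilon)\le\delta$ for every $i$.*

*(ii) If $\epsilon>\rho(h-12)+(t+12)S$, every $\alpha$-fair classifier has $r_i(f,\epsilon)\ge1-\delta$ for some $i$.*

## 7. Beyond the Euclidean Case

This section allows any norm and finds the worst case over all mixtures with given spreads. Let
$$\kappa=\max_{i\ne j}\frac{\sigma_i+\sigma_j}{2s}.$$

**Theorem 7.1.** *For every norm, all Gaussian classes and every $\delta\in(0,\frac12)$,*
$$R_{\rm fair}(2\delta)\ge R(\delta)/\kappa .$$
*The same holds if $P_i$ is the law of $\mu_i+\sigma_iZ$, where $Z$ is any random vector with a density and $\kappa$ is computed from the scales $\sigma_i>0$.*

In particular, if the classes are translates of one density, exact parity costs no radius and at most doubles the robust error. The factor $\kappa$ cannot be lowered.

**Theorem 7.2.** *Fix a dimension, a norm, spreads $\sigma_1\ge\dots\ge\sigma_C>0$, a covariance $\Sigma$ of spread one, and $\delta\in(0,\frac12)$. There is a vector $v$ such that the classes $\mathcal N(iDv,\sigma_i^2\Sigma)$ satisfy*
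$$\lim_{D\to\infty}\ R(\delta)/R_{\rm fair}(2\delta)=\kappa.$$

For the model of [1], $\kappa=(K+1)/2$. Thus the conflict found there survives all non-linear classifiers. Moreover, no choice of dimension, norm or covariances makes the ratio larger for two Gaussian classes with the same spreads. With three or more classes whose spreads lie in $[1,K]$, the worst case rises to exactly $K$.

## 8. A Mitigating Solution with a Noise Feature

The lower bounds concern the classifier itself. No training loss, including the ramp loss proposed in [1], can evade them while achieving accuracy parity. Changing the input can.

**Corollary 8.1.** *Consider Gaussian classes and $\ell_p$ attacks with $2\le p\le\infty$. Append an independent $\mathcal N(0,S^2)$ coordinate, which the attacker may see and perturb. For $\delta\in(0,\frac12)$, the radius $R_{\rm fair}(2\delta)$ of the new problem is at least the radius $R(\delta)$ of the original one.*

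The extra coordinate acts as a random seed that is expensive to tamper with. Parity is reached by levelling down, which may be undesirable in applications [2].

## 9. Conclusions

This paper measured the conflict between accuracy parity and robustness over all classifiers. For Euclidean attacks, formula (2) gives the critical radius of each Gaussian mixture. For every norm, the worst-case price is $\kappa$. The lower bounds assume deterministic classifiers, and the analysis identifies protected groups with classes. A formula for individual mixtures under $\ell_\infty$ attacks remains open.

## A. Missing Proofs

The proofs use (1) and the following standard facts.

- **Tails.** For $x\ge0$, $(2\pi)^{-1/2}e^{-(x+1)^2/2}\le\Phi(-x)\le\frac12e^{-x^2/2}$.
- **Poincaré.** If $X\sim\mathcal N(\mu,\Sigma)$ and $g$ is locally Lipschitz, then $\operatorname{Var}g(X)\le\lambda_{\max}(\Sigma)\,\mathbb E|\nabla g(X)|^2$.
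- **Cantelli.** If $\operatorname{Var}\xi\le a^2$ with $a\ge0$, then $\Pr(\xi\ge\mathbb E\xi-a)\ge\frac12$.
- **Transport [17].** Each Gaussian is the image of $\mathcal N(\mu,\Sigma)$ under a unique map $x\mapsto m+M(x-\mu)$ with $M$ symmetric positive definite. This map is optimal for $W$.
- **Prékopa [18].** Marginals of log-concave functions are log-concave.

Write $p_i$ for the density of $P_i$, and set
$$\omega_{ij}=\int\min(p_i,p_j),\qquad E_{ij}(u)=\min\{\mathrm{KL}(Q\|P_j):Q\text{ Gaussian},\ W(Q,P_i)\le u\}.$$
Every classifier satisfies $e_i+e_j\ge P_i(f\ne i)+P_j(f=i)\ge\omega_{ij}$ for $i\ne j$.

### Proof of Theorems 6.1 and 6.3

The fair part of Theorem 6.1 is Theorem 6.3 with $\alpha=0$ and $h=\infty$. The argument uses Propositions A.1–A.3, proved afterwards. Observe that, for any $h$ and any $\epsilon\ge0$,
$$c_i^h(Q)\le\epsilon\iff W(Q,P_i)\le\epsilon\ \text{ or }\ \sqrt{2\mathrm{KL}(Q\|P_i)}\le\min\{\epsilon/s,h\}.\tag{3}$$

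**i) Construction.** Put
$$a=2t+2,\qquad \epsilon'=\epsilon+aS,\qquad z=\min\{\epsilon/s,h\}.$$
Then $\epsilon'<\rho(h+a)\le\rho_{\rm r}$ and $\min\{\epsilon'/s,h+a\}\ge z+a$. For $i\ne j$, no Gaussian has both $c_i^{h+a}\le\epsilon'$ and $c_j^{h+a}\le\epsilon'$. By (3) and Proposition A.2(a),
$$W(P_i,P_j)>2\epsilon',\qquad E_{ij}(\epsilon')\ge\tfrac12(z+a)^2,\qquad \omega_{ij}\le e^{-(z+a)^2/2}.$$

Let $u=\epsilon'-2S=\epsilon+2tS$. Proposition A.1(b,c) gives closed sets $T_{ij}$ and $V_{ij}$, each of $P_i$-mass at least $\frac12$, with
$$P_j(T_{ij}^u)\le e^{-(z+a)^2/2},\qquad \operatorname{dist}(V_{ij},V_{ji})>2u.$$
The closed sets $U_i=\bigcap_{j\ne i}(T_{ij}^u\cap V_{ij}^u)$ are pairwise disjoint. Let $f=i$ on $U_i$. Elsewhere, let $f$ pick the first class of largest density.

A point that lies in $T_{ij}^{tS}\cap V_{ij}^{tS}$ for every $j\ne i$ has its $\epsilon$-ball inside $U_i$. By (1),
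$$r_i(f,\epsilon)\le2C\,\Phi(-t)\le\delta/2.$$
Using only the sets $V_{ij}$, which requires only $\epsilon'<\rho_{\rm r}$, this proves the unconstrained statement.

The natural errors satisfy
$$e_j(f)\le\sum_{i\ne j}\big(P_j(U_i)+\omega_{ij}\big)\le2Ce^{-(z+a)^2/2}\le\delta e^{-t}e^{-(z+t+1)^2/2}\le\Phi(-z-t)=:\eta .$$
The third inequality uses $(z+a)^2\ge(z+t+1)^2+t^2+2t$. The fourth uses $t\ge1$ and the tail bound.

If $z=h$, all errors lie in $[0,\alpha]$, so $f$ is $\alpha$-fair. Otherwise $z=\epsilon/s$. Let $H_i$ be an extremal half-space with $P_i(H_i)=\eta$. Then
$$P_i(H_i^\epsilon)=\Phi(-z-t+\epsilon/\sigma_i)\le\Phi(-t)\le\delta/2.$$
Proposition A.3 gives a fair $g$ with $r_i(g,\epsilon)\le r_i(f,\epsilon)+P_i(H_i^\epsilon)\le\delta$.

**ii) Lower bound.** Let $f$ be $\alpha$-fair. Put $\epsilon_0=\epsilon-(t+12)S>\rho(h-12)$ and $\epsilon_1=\epsilon_0+12S$. If $r_i(f,\epsilon_1)>\frac12$ for some $i$, then (1) gives $r_i(f,\epsilon)\ge\Phi(t)\ge1-\delta$, as required.

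Suppose instead that every core $T_i$ at radius $\epsilon_1$ has $P_i(T_i)\ge\frac12$. Let $z=\min\{\epsilon_0/s,h-12\}$. By (3), there are $i\ne j$ and a Gaussian $Q$ such that each $k\in\{i,j\}$ satisfies $W(Q,P_k)\le\epsilon_0$ or $\sqrt{2\mathrm{KL}(Q\|P_k)}\le z$.

*Case 1: both satisfy the Wasserstein bound.* Then $W(P_i,P_j)\le2\epsilon_0$. The two cores are at distance at least $2\epsilon_0+24S$, contradicting Proposition A.1(c). This case does not use fairness, so it also proves the unconstrained statement.

In the remaining cases $z\ge0$. By (1), a class of spread $s$ has natural error at most $\Phi(-\epsilon_1/s)\le\Phi(-z-12)$. Also $\alpha\le e^{-(z+12)^2/2}$. Any two class errors differ by at most $2\alpha$, so
$$e_k(f)\le3e^{-(z+12)^2/2}\quad\text{for all }k.\tag{4}$$

*Case 2: one bound of each kind.* By symmetry, assume $W(Q,P_i)\le\epsilon_0$ and $\mathrm{KL}(Q\|P_j)\le z^2/2$. Since $f=i$ on $T_i^{\epsilon_1}$, Proposition A.1(a) gives
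$$e_j(f)\ge P_j(T_i^{\epsilon_0+12S})\ge\tfrac14e^{-z^2/2},$$
contradicting (4).

*Case 3: both satisfy the entropy bound.* With $x=z+11$, inequality (4) gives $\omega_{ij}\le e_i+e_j\le e^{-x^2/2}$. The function $\omega(1+\ln\frac1\omega)$ increases on $(0,1]$, so Proposition A.2(b) yields
$$e^{-z^2/2}\le e^{-x^2/2}(1+x^2/2)\le e^{x-x^2/2}.$$
This says $11z+60.5\le z+11$, which is false. ∎

**Proposition A.1.** *Let $P,P'$ be Gaussians of Euclidean spread at most $S$. Put $W_0=W(P,P')$ and $E(u)=\min\{\mathrm{KL}(Q\|P'):Q\text{ Gaussian},\,W(Q,P)\le u\}$. Let $u\ge0$.*

*(a) Every Borel $T$ with $P(T)\ge\frac12$ has $P'(T^{u+12S})\ge\frac14e^{-E(u)}$.*

*(b) Some closed $T$ with $P(T)\ge\frac12$ has $P'(T^u)\le e^{-E(u+2S)}$.*

*(c) Any Borel $T,T'$ with $P(T),P'(T')\ge\frac12$ are at distance at most $W_0+13S$. Some closed pair with these masses is at distance at least $W_0-4S$.*

*Proof.* Write $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$, and let $X\sim P$. Parametrize $Q$ as the law of $X'=y(X)$, where $y(x)=m+M(x-\mu)$ and $M\succ0$. Its covariance is $\Sigma_Q=M\Sigma M$, and
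$$W(Q,P)^2=\mathbb E|X'-X|^2,$$
$$\mathrm{KL}(Q\|P')=\tfrac12\mathbb E\big[(X'-\mu')^\top\Sigma'^{-1}(X'-\mu')\big]-\ln\det M+\text{const}.$$
Both are convex in $(m,M)$. The first has bounded sublevel sets, and the second diverges as $M$ becomes singular. Hence the minimum defining $E$ is attained.

**Step 1: the optimality condition.** Fix $0<w<W_0$ and let $Q$ attain $E(w)$. The point $(\mu,I)$ is strictly feasible. Thus $Q$ minimizes $\mathrm{KL}(\cdot\|P')+\frac\lambda2W(\cdot,P)^2$ for a Lagrange multiplier $\lambda\ge0$. Since $Q\ne P'$, necessarily $\lambda>0$ and $W(Q,P)=w$. Minimality also gives
$$E(u)\ge E(w)+\tfrac\lambda2(w^2-u^2)\quad\text{for all }u\ge0.\tag{5}$$

Let $L=\ln(dQ/dP')$. The affine field $\nabla L(x')+\lambda(x'-y^{-1}(x'))$ has the form $b_0+\Gamma(x'-m)$, with the symmetric matrix
$$\Gamma=\Sigma'^{-1}-\Sigma_Q^{-1}+\lambda(I-M^{-1}).$$
Differentiate the Lagrangian in a direction $(b,\Delta)$ with $\Delta$ symmetric. Using
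$$\operatorname{tr}(M^{-1}\Delta)=\mathbb E\langle\Sigma_Q^{-1}(X'-m),\,b+\Delta(X-\mu)\rangle,$$
this gives
$$0=\mathbb E\langle b_0+\Gamma(X'-m),\,b+\Delta(X-\mu)\rangle=\langle b_0,b\rangle+\operatorname{tr}(\Delta\Gamma M\Sigma).$$
For $b=b_0$ and $\Delta=M\Gamma M$, the right side is $|b_0|^2+\|M^{1/2}\Gamma M\Sigma^{1/2}\|_F^2$. Therefore $b_0=0$, $\Gamma=0$, and
$$\nabla L(y(x))=\lambda(x-y(x)).\tag{6}$$

**Step 2: $Q$ has spread at most $S$.** Let $v$ be a unit eigenvector of $\Sigma_Q$ with eigenvalue $q$, and suppose $q>S^2$. Then $v^\top\Sigma_Q^{-1}v<v^\top\Sigma'^{-1}v$, so $\Gamma=0$ forces $v^\top M^{-1}v>1$. Since $\Sigma=M^{-1}\Sigma_QM^{-1}$ and $\Sigma_Q\succeq qvv^\top$,
$$S^2\ge v^\top\Sigma v\ge q\,(v^\top M^{-1}v)^2>q,$$
a contradiction.

**Step 3: part (a).** Take $w=u+6S$, and assume first that $w<W_0$. By Step 2, $|X'-X|$ is a $2S$-Lipschitz function of a standard Gaussian vector. Its mean is at most $w$. By the Poincaré and Chebyshev inequalities,
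$$\Pr(|X'-X|>u+12S)\le\tfrac19 .$$
The variable $L(X')$ has mean $E(w)$. By (6), Step 2 and Poincaré, its variance is at most $(S\lambda w)^2$. Inequality (5) gives $E(u)\ge E(w)+3S\lambda w$, so
$$\Pr(L(X')>E(u))\le\tfrac19 .$$
Since $X\in T$ with probability at least $\frac12$,
$$Q\big(T^{u+12S}\cap\{L\le E(u)\}\big)\ge\tfrac12-\tfrac29>\tfrac14.$$
The claim follows from $dP'=e^{-L}dQ$. If $w\ge W_0$, take $Q=P'$ and $L=0$. Both probability bounds still hold, and so does the conclusion.

**Step 4: part (b).** Take $w=u+2S$. If $w\ge W_0$, then $E(w)=0$ and there is nothing to prove. Otherwise define
$$J(x)=\min_{x'}\big\{L(x')+\tfrac\lambda2|x-x'|^2\big\}.$$
By (6), the expression in braces has gradient $\lambda(y^{-1}(x')-x)$ in $x'$ and Hessian $\lambda M^{-1}\succ0$. Its minimum is thus at $x'=y(x)$. Hence $\mathbb EJ(X)=E(w)+\frac\lambda2w^2$ and $\nabla J(x)=\lambda(x-y(x))$.

By Poincaré and Cantelli, $T=\{J\ge\mathbb EJ(X)-S\lambda w\}$ has $P(T)\ge\frac12$. For $x'\in T^u$,
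$$L(x')\ge E(w)+\tfrac\lambda2(w^2-2Sw-u^2)\ge E(w).$$
Markov's inequality and $\int e^L\,dP'=1$ give $P'(T^u)\le e^{-E(w)}$.

**Step 5: part (c).** Part (a) with $u=W_0$ gives $P'(T^{W_0+12S})\ge\frac14$. Since $\Phi^{-1}(\frac14)>-1$, inequality (1) gives $P'(T^{W_0+13S})>\frac12$. This set must meet $T'$.

For the second claim, assume $W_0>4S$, as it is trivial otherwise. Let $F$ be a convex quadratic whose gradient is the optimal map from $P$ to $P'$, and let $F^*$ be its Legendre transform. Put $\varphi=|\cdot|^2-2F$ and $\psi=|\cdot|^2-2F^*$. Then
$$\varphi(x)+\psi(x')\le|x-x'|^2,$$
with equality at $x'=\nabla F(x)$. Thus $\mathbb E_P\varphi+\mathbb E_{P'}\psi=W_0^2$. Also $\mathbb E_P|\nabla\varphi|^2=\mathbb E_{P'}|\nabla\psi|^2=4W_0^2$.

By Poincaré and Cantelli, the sets $\{\varphi\ge\mathbb E_P\varphi-2SW_0\}$ and $\{\psi\ge\mathbb E_{P'}\psi-2SW_0\}$ have the required masses. Their squared distance is at least $W_0^2-4SW_0\ge(W_0-4S)^2$. ∎

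The next proposition is a form of the classical Chernoff bound, with a converse.

**Proposition A.2.** *Let $P,P'$ be Gaussians with densities $p,p'$. Put $\omega=\int\min(p,p')$ and $k(Q)=\max\{\mathrm{KL}(Q\|P),\mathrm{KL}(Q\|P')\}$.*

*(a) Some Gaussian $Q$ has $k(Q)\le\ln\frac1\omega$.*

*(b) Every Gaussian $Q$ has $e^{-k(Q)}\le\omega(1+\ln\frac1\omega)$.*

*Proof.* (a) The density $\min(p,p')/\omega$ has both divergences at most $\ln\frac1\omega$. Replace it by the Gaussian with the same mean and covariance. This preserves the expectations of $\ln p$ and $\ln p'$ and does not decrease the entropy, so neither divergence increases.

(b) The case $P=P'$ is trivial. Otherwise, let $G(v)=\int\min(p,e^vp')$ for $v\in\mathbb R$. By Prékopa's theorem $G$ is log-concave, so $G(v)\le\omega e^{\beta v}$ for some $\beta$ and all $v$. Since $G(v)>\omega$ for $v>0$ and $G(v)>\omega e^v$ for $v<0$, necessarily $0<\beta<1$. Using Fubini's theorem and $G(v)\le\min(1,e^v)$,
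$$\frac{\int p^{1-\beta}p'^{\,\beta}}{\beta(1-\beta)}=\int_{\mathbb R}e^{-\beta v}G(v)\,dv\le\int_{\mathbb R}\min\{\omega,e^{-\beta v},e^{(1-\beta)v}\}\,dv=\frac{\omega(1+\ln\frac1\omega)}{\beta(1-\beta)}.$$
Finally, Jensen's inequality under $Q$ gives
$$\int p^{1-\beta}p'^{\,\beta}\ge e^{-(1-\beta)\mathrm{KL}(Q\|P)-\beta\mathrm{KL}(Q\|P')}\ge e^{-k(Q)}.\qquad∎$$

Adding errors to one class can remove errors from another. A fixed-point argument equalizes them all at once.

**Proposition A.3.** *Let $P_1,\dots,P_C$ have densities. Suppose that $e_i(f)\le\eta\le P_i(H_i)$ for all $i$, with $H_i$ Borel. Then some fair classifier $g$ satisfies $\{g\ne i\}\subseteq\{f\ne i\}\cup H_i$ for all $i$.*

*Proof.* For $\theta\in[0,1]^C$, call label $i$ *banned* at $x$ if $x\in H_i$ and $\Phi(x_1)<\theta_i$. Let $g_\theta(x)=f(x)$ if that label is not banned, or if all labels are banned. Otherwise let $g_\theta(x)$ be the smallest label that is not banned. Every $g_\theta$ satisfies the stated inclusion. Each $e_i(g_\theta)$ is continuous in $\theta$, because the $P_i$ have densities.

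Put $q_i(\theta)=\theta_i-e_i(g_\theta)$. By Brouwer's theorem, the map
$$\theta\mapsto\Big(\min\big\{1,\ q_i(\theta)-\min_kq_k(\theta)\big\}\Big)_{i\in[C]}$$
has a fixed point $\theta$. Let $\ell=-\min_kq_k(\theta)$. An index $j$ attaining the minimum has $\theta_j=0$. Thus label $j$ is never banned, and $\ell=e_j(g_\theta)\le e_j(f)\le\eta$.

If $\theta_i<1$, the fixed-point equation gives $e_i(g_\theta)=\ell$. If $\theta_i=1$, it gives $e_i(g_\theta)\le\ell$. In that case label $i$ is banned on all of $H_i$ while $j$ is available, so $e_i(g_\theta)\ge P_i(H_i)\ge\ell$. All errors therefore equal $\ell$. ∎

### Proof of Corollary 6.2

Here $s=1$ and $W(P_1,P_2)=(K-1)\sqrt d$. Talagrand's inequality gives $c_1(Q)=W(Q,P_1)$, so
$$\rho_{\rm f}=\min\Big\{\rho_{\rm r},\ \inf_Q\max\big\{W(Q,P_1),\sqrt{2\mathrm{KL}(Q\|P_2)}\big\}\Big\}.$$
The squares of the two inner terms are convex in the parameters $(m,M)$ of Proposition A.1 and invariant under orthogonal transformations. Averaging reduces the infimum to $Q=\mathcal N(0,r^2I_d)$. The squares then equal $d(r-1)^2$ and $d\,I(r/K)$, where $I(x)=x^2-1-2\ln x$. The first increases and the second decreases on $[1,K]$, and both grow as $r$ leaves this interval. The optimum is thus at their crossing $r_K$.

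On $(0,1]$, $I''\ge4$ gives $I(x)\ge2(1-x)^2$. For $K\le\sqrt2$ and $r=(K+1)/2$,
$$I(r/K)\ge\frac{(K-1)^2}{2K^2}\ge(r-1)^2,$$
so $r_K\ge(K+1)/2$. Finally, the defining equation gives $(r_K-1)^2\le2\ln K$. Substituting this back gives $(r_K-1)^2=2\ln K-O(\ln\ln K)$. ∎

### Proof of Theorem 7.1

Suppose $\max_ir_i(f,\epsilon)\le\delta$, and let $T_i$ be the cores. Put $z=\epsilon/(\kappa s)$, so that $(\sigma_i+\sigma_j)z\le2\epsilon$ for $i\ne j$. The Borel sets $T_i^{\sigma_iz}$ are pairwise disjoint. Let $f'$ equal $i$ on $T_i^{\sigma_iz}$ and $1$ outside all these sets.

Let $F_i$ be the complement of $T_i^{\sigma_iz}$. It contains $\{f'\ne i\}$. Its $\sigma_iz$-enlargement misses $T_i$, so
$$P_i(F_i^{\sigma_iz})\le\delta .$$

Choose $j$ maximizing $P_j(F_j)$ and call this value $\eta$. For every $i$ there is a set $H_i$ with
$$P_i(H_i)=\eta,\qquad P_i(H_i^{\sigma_iz})\le P_j(F_j^{\sigma_jz})\le\delta.$$
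For Gaussian classes, take an extremal half-space. Its enlargement has mass $\Phi(\Phi^{-1}(\eta)+z)$, and (1) applied to $F_j$ gives the inequality. For a location-scale family, take $H_i=\mu_i+(\sigma_i/\sigma_j)(F_j-\mu_j)$, which gives equality.

Proposition A.3 yields a fair $g$ with $\{g\ne i\}\subseteq F_i\cup H_i$. Hence $r_i(g,\sigma_iz)\le2\delta$, and $\sigma_iz\ge\epsilon/\kappa$ for every $i$. ∎

### Proof of Theorem 7.2

Choose $u$ with $\|u\|_*=1$ and $u^\top\Sigma u=1$, and put $v=\Sigma u$. Then $\langle u,v\rangle=v^\top\Sigma^{-1}v=1$. The implied constants below do not depend on $D$.

Rounding $\langle u,x\rangle/D$ to the nearest label gives $r_i\le2\Phi\big((\epsilon-D/2)/\sigma_i\big)$. Thus $R(\delta)\ge D/2-O(1)$.

Let $z=D/(\sigma_1+\sigma_2)$ and $Q=\mathcal N((D+\sigma_1z)v,\Sigma)$. Both $\mathrm{KL}(Q\|P_1)$ and $\mathrm{KL}(Q\|P_2)$ equal $z^2/2+O(1)$. Proposition A.2(b) then gives $\ln(1/\omega_{12})\le z^2/2+O(\ln z)$.

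For large $D$, the common error of a fair classifier is therefore at least $\omega_{12}/2\ge\Phi(-z-1)$. By (1), its robust error on class $C$ is at least $\Phi(\epsilon/s-z-1)$. Consequently
$$R_{\rm fair}(2\delta)\le sz+O(1)=\frac D{2\kappa}+O(1).$$
The lower limit of the ratio is at least $\kappa$, and Theorem 7.1 bounds the ratio by $\kappa$. ∎

### Proof of Corollary 8.1

Let $q\le2$ be the exponent dual to $p$. In a direction $(u,u_0)$, an augmented class has variance
$$u^\top\Sigma_iu+S^2u_0^2\le S^2(\|u\|_q^2+u_0^2)\le S^2\|(u,u_0)\|_q^2,$$
with equality when $u=0$. All new spreads equal $S$, so $\kappa=1$. A classifier that ignores the new coordinate keeps its robust errors, and Theorem 7.1 applies. ∎
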